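# The Price of Merging Coresets for Polytope Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gärtner and Jaggi showed that polytope distance has $\epsilon$-coresets of size about $E^*/\epsilon$, where $E^*$ is the excentricity. We determine what becomes of this bound if summaries of $n$ points must be *mergeable*. For points of equal norm, fixed $\epsilon$ and a fixed bound on $E^*$, there are explicit thresholds $\infty=T_1>T_2>\dots\to\epsilon/(2-\epsilon)$ such that the optimal size grows like $n^{1/h}$ between $T_{h+1}$ and $T_h$. At and below the limit, one point suffices. We also find the exact exponent for estimating the distance between two polytopes of bounded pair excentricity, with no restriction on the norms.

The lower bounds count bits and hold for arbitrary randomized summaries, once the dimension is a large enough multiple of $\log n$. The upper bounds are deterministic, store only input points, and match up to polylogarithmic factors in that dimension. We derive corresponding thresholds for Perceptrons and hard-margin SVMs. We also obtain parameters for which one pass over a stream needs $O(1)$ points, while merging needs $\Omega(\sqrt n)$ bits.

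**Keywords:** Coresets, Polytope Distance, Mergeable Summaries, Lower Bounds, Support Vector Machines

## 1. INTRODUCTION

**Coresets and Merging.** Let $P\subset\mathbb R^d$ consist of $n$ points. The point of $conv(P)$ closest to the origin can be approximated from a subset whose size depends on neither $n$ nor $d$. Building on Clarkson [5], Gärtner and Jaggi [7] proved that $(1+o(1))E^*/\epsilon$ points are sufficient and sometimes necessary as $\epsilon\to0$. They gave a similar bound for two polytopes, and thus for support vector machines (SVM).

Their algorithms scan the whole input repeatedly. For distributed data one would prefer a *mergeable* summary [1]: two summaries can be combined into a summary of the union, any number of times, without revisiting the points. We ask how far the bounds of [7] extend to this setting.

**Our Contributions and Related Work.** Fix $0<\epsilon<1$ and a bound $A$ on the excentricity, and put $\kappa:=\epsilon^2/(1-\epsilon)^2$. Table 1 lists our main results. The thresholds $T_h$ are defined in Section 2.3. The first finite one is $T_2=\epsilon(3+\epsilon)^2/4$. So linear size is already unavoidable when $E^*/\epsilon=4$, where ordinary coresets have constant size.

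| Task and promise | Range | Size | Theorems |
|---|---|---|---|
| $\epsilon$-approximation for one polytope, equal norms, $E^*\le A$ | $A\le\epsilon/(2-\epsilon)$ | 1 point | 10 |
| | $T_{h+1}<A\le T_h$ | $n^{1/h}$ | 5, 9 |
| Distance of two polytopes within a factor $1-\epsilon$, $E_{P_1,P_2}\le A$ | $A\le\kappa$ | 2 points | 12 |
| | $A>\kappa$, $h=\lfloor A/(A-\kappa)\rfloor$ | $n^{1/h}$ | 7, 12 |

*Table 1: An entry $n^{1/h}$ means that $O(dn^{1/h})$ input points suffice, and that $\Omega(n^{1/h})$ bits are necessary for $d\ge C\log n$.*

Shi, Bhaskara, Tai and Phillips [13] raised the question of merging these coresets. For angular diameter $\vartheta\le\pi/2$, they showed that the shortest input point is a mergeable $(1-\cos\vartheta)$-coreset. They also gave three-point examples in which a coreset of a union of coresets is not much better. Those examples concern one way of merging and give no lower bound for general summaries. We prove that any constant improvement on $1-\cos\vartheta$ costs $n^{\Omega(1)}$ bits in dimension $C\log n$, whatever is stored (Theorem 10).

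Streaming lower bounds also apply to mergeable summaries. Such bounds are known for enclosing balls [2, 15] and for SVMs [4]. They cannot give our one-polytope bounds for $A<T_2$, because a stream can then be summarized by constantly many points (Observation 2). Feldman et al. [6] showed that streaming and merging can differ on promise problems, and polytope distance turns out to be a natural example. For the diameter, there are recent lower bounds against linear sketches and streams with deletions [8, 12]. We assume neither linearity nor deletions.

Our hard input is a branching random walk on the sphere in which one branch follows a great circle. That branch travels much farther than the others, but no node of the merge tree can detect it. Hiding a point among nearly orthogonal ones goes back to Agarwal and Sharathkumar [2], and a branching construction for streams appears in [15]. Our information estimate is the average encoding argument of [11]. The matching algorithm is merge-and-reduce [3] with polynomial fan-in, as in [10]. What is new on that side is the exact error analysis.

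**Applications to Machine Learning.** Merging sets of support vectors along a tree is the principle of the Cascade SVM [9]. For unit vectors, Section 5 determines how the margin obtainable in one sweep depends on the message size. For strict separation, the exponent changes at $E^*=4,\ 64/27,\dots$, and these thresholds tend to $1$.

## 2. CONCEPTS AND DEFINITIONS

### 2.1 Polytope Distance

We use the notation of [7]. Let $c$ be the point of $conv(P)$ closest to the origin, let $\rho:=\|c\|>0$, and write $p|_x:=\langle p,x\rangle/\|x\|$.

*Definition 1.* A point $x\in conv(P)$ is an *$\epsilon$-approximation* if $p|_x\ge(1-\epsilon)\|x\|$ for all $p\in P$. A subset of $P$ is an *$\epsilon$-coreset* if the shortest vector in its convex hull is an $\epsilon$-approximation for $P$. A number $\ell$ is an *$\epsilon$-estimate* if $(1-\epsilon)\ell\le\rho\le\ell$.

The norm of an $\epsilon$-approximation is an $\epsilon$-estimate [7, Lemma 1].

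*Definition 2.* Let $D$ be the diameter of $P$. The two *excentricities* are $E:=D^2/\rho^2$ and $E^*:=\max_{p\in P}\|p-c\|^2/\rho^2$. We call $P$ *$A$-bounded* if $\|p\|^2\le(1+A)\rho^2$ for all $p\in P$.

We have $E\le4E^*$. Also $\|p-c\|^2\le\|p\|^2-\rho^2$, with equality for the points supporting $c$. So an $A$-bounded set has $E^*\le A$, and for points of equal norm the converse holds. In particular, unit vectors have $E^*=1/\rho^2-1$. Subsets of $A$-bounded sets are $A$-bounded. We will use that $\eta$-coresets of size $O(1+E/\eta)$ always exist [7, Section 4].

For two polytopes, Definition 1 is applied to $conv(P_1)-conv(P_2)$, and a coreset consists of a subset of each class. The *pair excentricity* is $E_{P_1,P_2}:=(D_1+D_2)^2/\rho^2$, where $D_1,D_2$ are the two diameters.

### 2.2 Mergeable Summaries

*Definition 3.* A *merge tree* is a binary tree with at most $n$ leaves, each holding one input point (and its class, for two polytopes). A *mergeable summary* assigns a message to every node. A leaf computes its message from its point. An inner node computes its message from those of its children. The answer is computed from the message of the root. The summary *has $s$ bits* if each message takes at most $2^s$ values. It *solves* a task if it is correct with probability at least $2/3$ on every merge tree whose points satisfy the promise.

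In the lower bounds, nodes may use arbitrary measurable functions, know the shape of the tree and their place in it, and share randomness. Our algorithms need only $n$ and the parameters of the task. Constants may depend on these parameters, but never on $n$ or $d$. In the lower bounds, $n$ is sufficiently large.

### 2.3 The Thresholds

For an integer $h\ge1$ and $0<\varphi\le\pi/2$, let
$$z_h(\varphi):=\cos^h\frac\varphi h,\qquad G_h(\varphi):=\frac{\cos\varphi}{z_h(\varphi)},\qquad F_h(\varphi):=\frac{1/z_h(\varphi)-\cos\varphi}{\sin\varphi}.$$
Thus $G_1=1$ and $F_1=\tan$, with $F_1(\pi/2)=\infty$. For $h\ge2$ we have $(\log G_h)'=\tan(\varphi/h)-\tan\varphi<0$, so $G_h$ decreases strictly from $1$ to $0$.

*Definition 4.* Let $T_1:=\infty$. For $h\ge2$, let $\varphi_h$ be the solution of $G_h(\varphi_h)=1-\epsilon$, and let $T_h:=F_h(\varphi_h)^2$.

**LEMMA 1.** *The value $z_h(\varphi)$ increases strictly to $1$ with $h$. The thresholds $T_h$ decrease strictly to $\epsilon/(2-\epsilon)$, and $T_2=\epsilon(3+\epsilon)^2/4$.*

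PROOF. By strict concavity, $(\log\cos t)/t$ is strictly decreasing, and it tends to $0$ as $t\to0$. This proves the first claim. It follows that $\varphi_h$ decreases strictly, with $\cos\varphi_h\to1-\epsilon$. Substituting $z_h(\varphi_h)=\cos\varphi_h/(1-\epsilon)$ gives
$$\sqrt{T_h}=(1-\epsilon)\tan\varphi_h-\epsilon\cot\varphi_h .$$
The right side increases with $\varphi_h$ and has the stated limit. For $h=2$, insert $\cos\varphi_2=(1-\epsilon)/(1+\epsilon)$. □

## 3. LOWER BOUNDS ON THE SIZE OF MERGEABLE SUMMARIES

### 3.1 Hiding an Arc

Fix an angle $0<\theta<\pi/2$ and an integer $m\ge2$. A *frame* is an orthonormal pair $(y,u)$ in $\mathbb R^d$. The map
$$\mathrm{rot}(y,u):=(y\cos\theta+u\sin\theta,\ -y\sin\theta+u\cos\theta)$$
is a bijection on frames and preserves their uniform distribution.

We define two random $m$-ary trees of height $i$, with unit vectors at the leaves. For $i=0$, both consist of the single point $y$.

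- For the *plain tree* $N_i(y)$, draw independent uniform unit vectors $u_1,\dots,u_m$ orthogonal to $y$. The $j$-th subtree is an independent copy of $N_{i-1}(y\cos\theta+u_j\sin\theta)$.
- For the *planted tree* $L_i(y,u)$, draw a uniform index $J$. The $J$-th subtree is $L_{i-1}(\mathrm{rot}(y,u))$. The other subtrees are generated as in $N_i(y)$.

To obtain a merge tree, replace each $m$-ary node by a fixed binary tree. Once the randomness of the summary is fixed, the message of an $m$-ary node is a function of the messages of its $m$ children.

**LEMMA 2.** *Consider a deterministic summary with $s$ bits and a node of height $i$. Let $(y,u)$ be a uniform frame, and let $M$ and $M'$ be the messages of the node on $L_i(y,u)$ and on $N_i(y)$. Then $(y,u,M)$ and $(y,u,M')$ have total variation distance at most $i\sqrt{s/m}$.*

PROOF. The case $i=0$ is trivial. For $i\ge1$ write $(y',u'):=\mathrm{rot}(y,u)$. Form a hybrid tree by replacing the $J$-th subtree of $L_i(y,u)$ with $N_{i-1}(y')$, and let $M''$ be its message.

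Condition on $J$. The frame $(y',u')$ is uniform and determines $(y,u)$. Given this frame, the other subtrees are independent of the $J$-th. So $(y,u,M)$ and $(y,u,M'')$ arise by the same randomized map from $(y',u')$ and the message of the $J$-th child. By induction, their distance is at most $(i-1)\sqrt{s/m}$.

The hybrid can equally be generated by drawing $N_i(y)$, then an independent index $J$, and setting $u:=u_J$. Since $u_1,\dots,u_m$ are independent given $y$,
$$\sum_{j=1}^m I(u_j;M''\mid y)\le H(M'')\le s .$$
By Pinsker's inequality, replacing $u_j$ in $(y,u_j,M'')$ by a fresh uniform direction orthogonal to $y$ changes the distribution by at most $\sqrt{I(u_j;M''\mid y)}$. The result is distributed as $(y,u,M')$. By concavity, the average of these distances over $j$ is at most $\sqrt{s/m}$. □

By conditioning on the random string, the lemma extends to randomized summaries. We call the directions $u_j$ drawn at the non-planted steps *side directions*.

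**LEMMA 3.** *Let $\eta>0$, and consider $N_H(y)$ or $L_H(y,u)$ with at most $n$ leaves, where $d\ge C(\eta)\log n$. With probability at least $0.99$, all side directions have scalar products of absolute value at most $\eta$ with $y$, with $u$, and with each other.*

*A leaf whose path takes exactly $j$ planted steps has the form $a_j+e$, where*
$$a_j:=\cos^{H-j}\theta\,\big(y\cos j\theta+u\sin j\theta\big)$$
*and $e$ is a combination of $H-j$ side directions with coefficients in $[0,1]$. In the plain tree, $j=0$ for all leaves.*

PROOF. Fix $y$, $u$ and the planted path, and reveal the at most $2n$ side directions from the top down. Each is uniform on the unit sphere of a hyperplane determined by the earlier ones. Its scalar product with any earlier unit vector therefore exceeds $\eta$ in absolute value with probability at most $2e^{-(d-1)\eta^2/2}$. A union bound gives the first claim. The second follows by unrolling the recursion. □

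### 3.2 Distance of One Polytope from the Origin

**LEMMA 4.** *Let $h\ge1$, $0<\varphi\le\pi/2$ and $\delta>0$, and put $z:=z_{h+1}(\varphi)$. There is a constant $C$ such that for $d\ge C\log n$ there is a random merge tree, holding a set $P$ of unit vectors, with the following property. If a summary with at most $n^{1/h}/C$ bits outputs a vector $x\neq0$, then with probability greater than $1/3$ all of the following hold:*

*i) $E^*\le F_{h+1}(\varphi)^2+\delta$.*

*ii) Some $p\in P$ has $p|_x\le\cos\varphi$.*

*iii) If $x\in conv(P)$, then $\|x\|\ge z-\delta$.*

*iv) The angle between any two points of $P$ is at most $\varphi+2\arccos z+\delta$.*

PROOF. Let $H:=h+1$ and $\theta:=\varphi/H$. Let $\eta>0$ be small in terms of $h,\varphi,\delta$.

*The root.* Choose unit vectors $u_1,\dots,u_b\in\mathbb R^k$ such that $|\langle u_i,u_j\rangle|\le\eta$ for $i\ne j$, and every open halfspace through the origin contains at most $0.6b$ of them. Independent uniform vectors will do. The second property holds with probability at least $1/2$ when $b$ is a suitable constant times $k$, by the Vapnik–Chervonenkis theorem [14]. The first then holds with probability tending to $1$ as $k\to\infty$. So $b$ and $k$ depend only on $\eta$.

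Embed these vectors, together with a unit vector $y$ orthogonal to them, into $\mathbb R^d$ by a uniformly random linear isometry. Draw a uniform $J\in[b]$ and put $u:=u_J$. The root has $b$ subtrees. The $J$-th is $L_h(\mathrm{rot}(y,u))$, and for $j\ne J$ the $j$-th is $N_h(y\cos\theta+u_j\sin\theta)$. We take $m:=\lfloor(n/b)^{1/h}\rfloor$.

*The output misses $u$.* Given $J$ and the uniform frame $(y,u)$, everything else is independent of the $J$-th subtree. By Lemma 2, making this subtree plain changes the distribution of $(x,u)$ by at most $h\sqrt{s/m}$. After that change, $J$ is independent of $(x,u_1,\dots,u_b)$, so $\langle x,u\rangle\le0$ has probability at least $0.4$.

For large $C$ we have $h\sqrt{s/m}\le0.05$. Lemma 3 holds for our tree with the same proof, counting the $u_j$ with $j\ne J$ as side directions. So with probability at least $0.34$, its event occurs and $\langle x,u\rangle\le0$. We deduce i)–iv) from this. Note that the projection of each leaf to the plane of $y$ and $u$ is within $O(\eta)$ of one of $a_0,\dots,a_H$.

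i) Define $\alpha\in(0,\pi/2)$ by $\tan\alpha=F_H(\varphi)$. This is equivalent to $z\cos(\varphi-\alpha)=\cos\alpha$. We have $\alpha\le\varphi$ because $F_H\le F_1$. For the unit vector $w:=y\cos(\varphi-\alpha)+u\sin(\varphi-\alpha)$,
$$\langle a_j,w\rangle=\cos^{H-j}\theta\,\cos(j\theta-\varphi+\alpha).$$
As a function of real $j\in[0,H]$, this is positive and log-concave. It equals $\cos\alpha$ at both ends, so it is at least $\cos\alpha$ throughout. Hence $\rho\ge\cos\alpha-O(\eta)$, and $E^*=1/\rho^2-1\le\tan^2\alpha+O(\eta)$.

ii) The planted leaf is $p=y\cos\varphi+u\sin\varphi$, and $\langle x,u\rangle\le0$.

iii) We have $\langle a_0,u\rangle=0$, and $\langle a_j,u\rangle\ge z\sin\theta$ for $j\ge1$. A convex combination $x$ with $\langle x,u\rangle\le0$ thus has total weight $O(\eta)$ on leaves with $j\ge1$. Since $a_0=zy$, it follows that $\langle x,y\rangle\ge z-O(\eta)$.

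iv) Each leaf has scalar product at least $z-O(\eta)$ with one of the unit vectors $a_j/\|a_j\|$. These lie on an arc of length $\varphi$. □

**THEOREM 5.** *Let $0<\epsilon<1$, $h\ge1$, $A>T_{h+1}$ and $d\ge C\log n$. Every mergeable summary that finds an $\epsilon$-approximation for unit vectors with $E^*\le A$ has $\Omega(n^{1/h})$ bits.*

PROOF. Take $\varphi$ slightly larger than $\varphi_{h+1}$ and $\delta$ small, so that
$$F_{h+1}(\varphi)^2+\delta\le A\quad\text{and}\quad\cos\varphi<(1-\epsilon)\big(z_{h+1}(\varphi)-\delta\big).$$
In the event of Lemma 4, the input satisfies the promise by i). The output is not an $\epsilon$-approximation by ii) and iii). A correct summary allows this with probability at most $1/3$. □

### 3.3 Distance Between Two Polytopes

With two classes, the nodes summarizing one class do not know where the other lies. So the hidden arc can point directly at it.

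**LEMMA 6.** *Let $h\ge1$, $\lambda\ge h$, $\delta>0$ and $d\ge C\log n$. There are a constant $\theta>0$ and two distributions on merge trees, called plain and planted, in which $P_2$ is a single point and the following hold:*

*i) With probability at least $0.99$, the plain input has $D_1\le(\sqrt{2h}+\delta)\theta$ and $\rho\ge(\lambda-\delta)\theta$.*

*ii) With probability at least $0.99$, the planted input has $D_1\le(\sqrt{h(h+1)}+\delta)\theta$ and $(\lambda-h-\delta)\theta\le\rho\le(\lambda-h)\theta$.*

*iii) A summary whose answers on the two distributions have total variation distance at least $0.3$ has $\Omega(n^{1/h})$ bits.*

PROOF. Choose $\theta$ small, and then $\eta$ small compared with $\theta^2$. Let $m:=\lfloor(n-1)^{1/h}\rfloor$, and let $(y,u)$ be a uniform frame. The class $P_1$ is $N_h(y)$ or $L_h(y,u)$. It is merged last with $P_2:=\{q\}$, where $q:=y\cos\lambda\theta+u\sin\lambda\theta$. Since $q$ is a function of the frame, iii) follows from Lemma 2.

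Assume the event of Lemma 3. Two leaves $p=a_j+e$ and $p'=a_{j'}+e'$ satisfy $\langle p,p'\rangle\ge\langle a_j,a_{j'}\rangle-O(\eta)$, because $e$ and $e'$ have nonnegative coefficients. Therefore
$$\begin{aligned}\|p-p'\|^2&\le2-2\cos^{2h-j-j'}\theta\,\cos((j-j')\theta)+O(\eta)\\&\le\big(2h-j-j'+(j-j')^2\big)\theta^2+O(\eta).\end{aligned}$$
The bracket equals $2h$ in the plain case. It is always at most $h(h+1)$, since $|j-j'|\le\min(h,j+j')$.

Projecting onto $u$ gives $\rho\ge\sin\lambda\theta-O(\eta)$ in the plain case, and $\rho\ge\sin\lambda\theta-\sin h\theta-O(\eta)$ in the planted case. Finally, the planted leaf $a_h$ is within $(\lambda-h)\theta$ of $q$. □

**THEOREM 7.** *Let $0<\epsilon<1$, $h\ge1$, $A>\frac{h+1}{h}\kappa$ and $d\ge C\log n$. Every mergeable summary that finds an $\epsilon$-estimate for pairs with $E_{P_1,P_2}\le A$ has $\Omega(n^{1/h})$ bits. The same holds for $\epsilon$-approximations and $\epsilon$-coresets.*

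PROOF. At $\lambda=h/\epsilon$ we have $h(h+1)/(\lambda-h)^2=\frac{h+1}h\kappa<A$. Take $\lambda$ slightly smaller and $\delta$ small. Then both inputs of Lemma 6 satisfy the promise, and $(\lambda-h)/(1-\epsilon)<\lambda-\delta$. So a correct estimate is at least $(\lambda-\delta)\theta$ in the plain case, and smaller in the planted case. The two distributions of answers thus have distance at least $1/3-0.02>0.3$. □

**OBSERVATION 1.** *The proofs of Theorems 5 and 7 have constant slack. They remain valid if every input point is rounded to a sufficiently fine net of the sphere, of constant mesh. Such points take $O(d)$ bits each. On these inputs, with $d=\Theta(\log n)$, the algorithms below use $O(n^{1/h}\log^2n)$ bits.*

## 4. UPPER BOUNDS: ALGORITHMS TO MERGE CORESETS

**ALGORITHM 1** (MERGE-AND-REDUCE WITH $h$ LEVELS). *Let $m:=\lfloor n^{1/h}\rfloor+1$. A message is a list of blocks. Each block is a set of input points and has a level. A leaf sends its point as a block of level $0$. To merge, concatenate the two lists. While some level $i$ has at least $m$ blocks, replace $m$ of them by one block of level $i+1$, obtained by* reducing *their union. The final summary $S$ is the union of the blocks at the root.*

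A block of level $i$ stems from $m^i$ leaves. Since $m^h>n$, only the levels $0,\dots,h-1$ occur. Each message therefore has at most $hn^{1/h}$ blocks. Every input point $p$ has a *history* $\{p\}=B_0,B_1,\dots,B_k\subseteq S$ with $k\le h-1$, in which $B_i$ is the reduction of a superset of $B_{i-1}$.

### 4.1 One Polytope

Here we reduce a set to an $\eta$-coreset of it. For $\eta=0$, Carathéodory's theorem gives blocks of at most $d+1$ points. For $\eta>0$ and $A$-bounded input, blocks have $O(1+A/\eta)$ points.

Let $x$ be the shortest vector in $conv(S)$. Take the shortest vectors in the hulls of the blocks in the history of $p$, and append $x$ as often as needed. This gives a chain of nonzero vectors
$$p=x_0,\ x_1,\dots,\ x_h=x\qquad\text{with}\qquad\langle x_{i-1},x_i\rangle\ge(1-\eta)\|x_i\|^2.\tag{1}$$

**LEMMA 8.** *Let $P$ be $A$-bounded, and let $p\in P$ and $x\in conv(P)$ be joined by a chain (1), where $0\le\eta<1$. Suppose that $0<\varphi<\pi/2$ and*
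$$\sqrt A\le\frac{(1-\eta)^h/z_h(\varphi)-\cos\varphi}{\sin\varphi}.\tag{2}$$
*Then the angle $\psi$ between $p$ and $x$ is at most $\varphi$, and $p|_x\ge(1-\eta)^hG_h(\varphi)\|x\|$.*

PROOF. Let $\theta_i<\pi/2$ be the angle between $x_{i-1}$ and $x_i$. By (1), $(1-\eta)\|x_i\|\le\|x_{i-1}\|\cos\theta_i$. Since $\sum_i\theta_i\ge\psi$, and $\log\cos$ is concave and decreasing,
$$(1-\eta)^h\|x\|\le\|p\|\,z_h(\min(\psi,\varphi)),\tag{3}$$
where $z_h(0)=1$.

Define $\alpha\in[0,\pi/2)$ by $\cos\alpha=\rho/\|p\|$. Then $\tan\alpha\le\sqrt A\le F_h(\varphi)\le\tan\varphi$, so $\alpha\le\varphi$. The angle between $p$ and $c$ is at most $\alpha$, because $p|_c\ge\rho$.

If $\psi>\varphi$, then the angle between $x$ and $c$ exceeds $\varphi-\alpha$. With (3), this gives
$$\|p\|\cos\alpha=\rho\le x|_c<(1-\eta)^{-h}\|p\|\,z_h(\varphi)\cos(\varphi-\alpha).$$
Expanding the cosine yields $(1-\eta)^h/z_h(\varphi)<\cos\varphi+\sin\varphi\tan\alpha$, contrary to (2).

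So $\psi\le\varphi$. Now (3) gives $p|_x=\|p\|\cos\psi\ge(1-\eta)^hG_h(\psi)\|x\|$, and $G_h$ is nonincreasing. □

**THEOREM 9.** *Let $0<\epsilon<1$ and $A\le T_h$. On $A$-bounded input, Algorithm 1 returns an $\epsilon$-coreset, using messages of at most $h(d+1)n^{1/h}$ points. If $A<T_h$, then $O(n^{1/h})$ points suffice in every dimension.*

PROOF. For $h=1$ all points are kept. For $h\ge2$, apply Lemma 8 with $\eta=0$ and $\varphi=\varphi_h$. If $A<T_h$, take $\varphi$ slightly smaller than $\varphi_h$ instead. Then (2) and $(1-\eta)^hG_h(\varphi)\ge1-\epsilon$ both hold for some constant $\eta>0$. □

The limiting threshold is sharp for points of arbitrary norms. The upper bound uses the summary of [13], which keeps the shortest input point.

**THEOREM 10.** *Let $0<\epsilon<1$.*

*i) If $E\le4\epsilon/(2-\epsilon)$, and in particular if $E^*\le\epsilon/(2-\epsilon)$, then the shortest point of $P$ is an $\epsilon$-coreset.*

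*ii) Under any larger constant bound on $E$ or on $E^*$, a mergeable summary that finds an $\epsilon$-approximation needs $n^{\Omega(1)}$ bits for $d\ge C\log n$. If $n$ is unrestricted, it needs $2^{\Omega(d)}$ bits.*

*iii) The same lower bounds hold under the promise of angular diameter at most $\vartheta\le\pi/2$, whenever $\epsilon<1-\cos\vartheta$.*

PROOF. i) Let $x$ be the shortest point, and let $p\in P$ have $g:=\langle x,x-p\rangle>0$. From $\|p\|\ge\|x\|$ we get $g\le\|x-p\|^2/2\le D^2/2$. So the point of the line through $x$ and $p$ nearest to the origin lies between them. This implies $\|x\|^2\ge\rho^2+g^2/D^2$.

The function $g/(\rho^2+g^2/D^2)$ increases for $g\le\rho D$, and $D^2/2\le\rho D$ because $E\le4$. Hence $g/\|x\|^2\le2E/(4+E)\le\epsilon$.

ii) By Lemma 1, Theorem 5 applies for some constant $h$. For the bound on $E$, use $E\le4E^*$. For the last claim, take $\log n=\Theta(d)$.

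iii) Choose $\varphi<\vartheta$ with $\cos\varphi<1-\epsilon$. Apply Lemma 4 with $h$ large and $\delta$ small, so that $z$ is close to $1$. Its part iv) gives the promise, and parts ii) and iii) show that the output fails. □

### 4.2 Two Polytopes

We run Algorithm 1 on each class separately, obtaining $S_1$ and $S_2$. This time we reduce a set to at most $d+1$ of its points that have the same smallest enclosing ball.

**LEMMA 11.** *Let $r(S_j)$ be the radius of the smallest ball enclosing $S_j$. Every point of $conv(P_j)$ has distance at most*
$$\min\Big\{\sqrt{h-1}\;r(S_j),\ \sqrt{(h-1)/h}\;D_j\Big\}$$
*from $conv(S_j)$.*

PROOF. Let a set $B$ have a smallest enclosing ball with center $o$ and radius $r$. Then $o$ is a convex combination of points of $B$ on the boundary of this ball. Averaging over these points shows that
$$\max_{v\in B}\|v-w\|^2\ge r^2+\|o-w\|^2\qquad\text{for all }w.\tag{4}$$

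Let $o_i$ and $r_i$, for $0\le i\le k$, be the centers and radii along the history of $p\in P_j$. The ball of $B_i$ contains $B_{i-1}$, so (4) gives $\|o_i-o_{i-1}\|^2\le r_i^2-r_{i-1}^2$. By Cauchy–Schwarz, $t:=\|p-o_k\|$ satisfies $t^2\le(h-1)r_k^2$. Applying (4) to $B_k$ and $w=p$ gives $r_k^2\le D_j^2-t^2$.

Since $o_k\in conv(S_j)$ and $r_k\le r(S_j)$, both bounds hold for $p$. They extend to $conv(P_j)$ by convexity. □

**THEOREM 12.** *Let $0<\epsilon<1$ and $E_{P_1,P_2}\le A$. If $\frac{h-1}hA\le\kappa$, then messages of at most $2h(d+1)n^{1/h}$ points suffice for an $\epsilon$-estimate. If even $\frac{h-1}hA\le\epsilon^2$, the stored points form an $\epsilon$-coreset. If $A\le\kappa$, one arbitrary point per class gives an $\epsilon$-estimate.*

PROOF. Let $x$ be the shortest vector in $conv(S_1)-conv(S_2)$. By Lemma 11, every $p\in conv(P_1)-conv(P_2)$ is within $t:=\rho\sqrt{A(h-1)/h}$ of that set. So $\rho\le\|x\|\le\rho+t$ and $p|_x\ge\|x\|-t$. Since $1+\sqrt\kappa=1/(1-\epsilon)$, the first two claims follow. For the third, any two points of different classes have distance between $\rho$ and $\rho+D_1+D_2$. □

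### 4.3 Streams and Single Rounds

**OBSERVATION 2.** *For $A<T_2$, an $\epsilon$-coreset of an $A$-bounded set can be found in one pass over a stream, storing $O(1)$ points. For $T_3<A<T_2$, merging needs $\Omega(\sqrt n)$ bits on the same class of inputs, if $d\ge C\log n$.*

PROOF. In the spirit of [2], maintain a set $S$, initially the first point, and the shortest vector $x$ of its hull. Insert an arriving point $p$ if $\langle p,x\rangle<(1-\eta)\|x\|^2$. A step from $x$ towards $p$ shows that each insertion lowers $\|x\|^2$ by at least $\eta^2\rho^2/(4(1+A))$. So there are at most $4(1+A)^2/\eta^2$ insertions.

Each point, the vector $x$ just after its arrival, and the final $x$ form a chain (1) of length $2$. Conclude as in Theorem 9. The lower bound is Theorem 5. □

The value $T_2$ is also the threshold when several sites each send one message to a coordinator. For $A<T_2$, an $\eta$-coreset from each site gives chains of length $2$, so constant size suffices. For $A>T_2$, the proof of Theorem 5 with $h=1$ forces $\Omega(n)$ bits, already with a constant number of sites.

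## 5. APPLICATIONS TO MACHINE LEARNING

### 5.1 Margins of Merged SVMs and Perceptrons

The hard-margin SVM without offset is a one-polytope problem [7, Section 5]. For a normalized kernel its points are unit vectors. Algorithm 1 needs only scalar products, so the following upper bound applies to such kernels. The lower bound holds already for the linear kernel, and allows any normal vector as output.

**THEOREM 13.** *Let $0<\varphi\le\pi/2$ and $F_{h+1}(\varphi)^2<A<F_h(\varphi)^2$. Consider unit vectors with $E^*\le A$, and the task of finding $x$ with $p|_x>\cos\varphi$ for all $p\in P$. Mergeable summaries of $O(n^{1/h})$ points solve it in every dimension, and $\Omega(n^{1/h})$ bits are necessary for $d\ge C\log n$.*

PROOF. *Upper bound:* By continuity, (2) holds for some angle smaller than $\varphi$ and some $\eta>0$. Apply Lemma 8.

*Lower bound:* Apply parts i) and ii) of Lemma 4 with small $\delta$. □

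The case $\varphi=\pi/2$ is the Perceptron problem.

**COROLLARY 14.** *For strictly separating unit vectors with $E^*\le A$ from the origin, the bounds of Theorem 13 hold whenever*
$$\sec^{2h+2}\frac{\pi}{2h+2}<A<\sec^{2h}\frac\pi{2h}.$$
*In particular, linear size is necessary for $A>4$ and $d\ge C\log n$.*

### 5.2 Testing Separability

By Theorem 12, two points estimate the distance once small excentricity is promised. Without that promise, even recognizing that the classes are separable takes polynomial size, however small the fixed excentricity.

**THEOREM 15.** *Let $A>0$ and $h:=\lfloor2/A\rfloor+1$. Consider the task of distinguishing intersecting polytopes from separable pairs with $E_{P_1,P_2}\le A$. Mergeable summaries of $2h(d+1)n^{1/h}$ points solve it, and $\Omega(n^{1/h})$ bits are necessary for $d\ge C\log n$.*

PROOF. *Upper bound:* Report "separable" if the distance between $conv(S_1)$ and $conv(S_2)$ exceeds $\sqrt{h-1}\,(r(S_1)+r(S_2))$. By Lemma 11, this never happens for intersecting polytopes.

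Jung's theorem gives $r(S_j)\le D_j\sqrt{d/(2d+2)}$. If $E_{P_1,P_2}\le A$, then $(h-1)A\le2$ shows that the test value is less than $\rho$. The distance of the stored hulls is at least $\rho$, so the test reports "separable".

*Lower bound:* Apply Lemma 6 with $\lambda=h$. The planted input has $\rho=0$. Since $A>2/h$, the plain input has $E_{P_1,P_2}\le A$ for small $\delta$. □

**Comparison to Existing Training Methods.** The Cascade SVM [9] can feed its result back to the leaves and run further sweeps. Corollary 14 shows that some such return to the data is necessary in the worst case. For $A>4$ and high dimension, no single sweep with sublinear messages even finds a separating hyperplane, whatever its messages contain. Gilbert's algorithm finds one in $O(A)$ scans [7, Theorem 7].

**Remaining Gaps.** Two cases are not determined exactly. For one polytope with unequal norms and only $E^*$ bounded, Theorems 5 and 10 apply, but Theorem 9 needs the stronger assumption of $A$-boundedness. For two polytopes, our thresholds are exact for estimating the distance. For $\epsilon$-coresets, Theorems 7 and 12 locate them only up to a factor $(1-\epsilon)^2$.

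## 6. REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *PODS*, 2012.

[2] P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *SODA*, 2010.

[3] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

[4] N. E. Çekirge, W. Gay, and D. P. Woodruff. Multipass linear sketches for geometric LP-type problems. *APPROX/RANDOM*, 2025.

[5] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *SODA*, 2008.

[6] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On distributing symmetric streaming computations. *SODA*, 2008.

[7] B. Gärtner and M. Jaggi. Coresets for polytope distance. *Symposium on Computational Geometry*, 2009.

[8] J. Giliberti and M. Hajiaghayi. On Euclidean diameter in dynamic streams. arXiv:2611.33139, 2026.

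[9] H. P. Graf, E. Cosatto, L. Bottou, I. Durdanovic, and V. Vapnik. Parallel support vector machines: The Cascade SVM. *NIPS*, 2004.

[10] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams. *FOCS*, 2000.

[11] H. Klauck, A. Nayak, A. Ta-Shma, and D. Zuckerman. Interaction in quantum communication and the complexity of set disjointness. *STOC*, 2001.

[12] A. Padaki, K. Singal, and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.

[13] B. Shi, A. Bhaskara, W. M. Tai, and J. M. Phillips. On mergable coresets for polytope distance. arXiv:2311.05651, 2023.

[14] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

[15] Minimum enclosing balls in high dimensions: Optimal approximation across models. arXiv:2612.12054, 2026.
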